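# A Coding Theorem for Boosting with Confidence-rated Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a call to a weak learner is worth. To each weak-learning guarantee, whether stated in terms of error, Gini index, entropy or Schapire and Singer's $Z$, we attach a number $C$ called its capacity. For every label distribution and every bounded loss, we prove that $T$ calls to a binary weak learner are worth $CT\pm O(\sqrt T)$ nats of perfect advice about the label. In particular, $(1+o(1))\ln k/C$ calls are necessary and sufficient for $k$ classes, and the guarantee $Z\le z$ is worth exactly $1-z$ bits per call. For a guarantee on error, the correspondence is exact at every length. The best worst-case training error attainable with an output code equals its decoding error on the binary symmetric channel, although the weak learner's mistakes are adversarial.

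The same number governs generalization. We prove a margin bound in which neither the number of rounds nor the size of the confidences appears. From it we obtain the optimal sample complexity of confidence-rated boosting for two classes and a finite family of partitions.

**Keywords:** Boosting algorithms, output coding, channel capacity, margins, sample complexity

## 1. Introduction

A boosting algorithm turns a learner that is slightly better than guessing into an accurate one. When there are many classes and the learner handles only two, the usual bridge is an output code. Dietterich and Bakiri (1995) motivated such codes by an analogy in which the label is a message and the learner is a noisy channel. The analogy has an evident flaw. A channel makes independent errors, whereas a weak learner promises only an average accuracy and may put its mistakes where they do the most harm. Worst-case analyses have therefore relied on minimum distance, as in Theorem 5 of Schapire and Singer (1999), or on sums over pairs of labels.

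Schapire and Singer asked how a booster can make the best use of confidence-rated predictions, and what a weak learner should optimize. They also asked whether margin theory, which is damaged by large confidences, could be improved. We answer these questions by showing that reweighting repairs the flaw in the analogy. A weak learner has a capacity in Shannon's sense, a simple booster attains it, and no booster exceeds it.

We begin with a new weight update whose progress is the sum of the information gains of the weak hypotheses. Combined with a random output code, it has small training error once this sum slightly exceeds $\ln k$. It does not need to know the weak learner's guarantee.

We next prove a converse for all boosters, however they choose their binary problems and combine the answers. Together these results give our main theorem, Theorem 3. It determines the number of calls for any bounded loss, including Hamming loss, ranking loss and one-error. For a guarantee on error we then show that designing an optimal multiclass booster is exactly the problem of designing an optimal block code.

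Freund (1995) found the optimal booster for two classes and binary predictions, which is our result for the repetition code. Schapire (2001) and Mukherjee and Schapire (2013) extended his method to other games, including weak learners that themselves predict among $k$ classes. For output codes, the best bound we know is that of Guruswami and Sahai (1999), improving on Schapire (1997). It amounts to $\ln(2/(1+Z))$ nats per call, the quantity that coding theorists call the cutoff rate. This falls short of capacity by a factor of up to two. We know of no earlier matching bounds for many classes, or for general confidence-rated guarantees. Fewer calls are possible under additional assumptions on the hypotheses or the targets (Alon, Gonen, Hazan, & Moran, 2021; Prairie & Tan, 2026), and we make none.

Finally, we turn to generalization. The sharpest existing results are stated in terms of the ordinary edge (Larsen & Ritzert, 2022; Høgsgaard, 2026). Under the guarantee $Z\le1-\kappa$ the edge may be as small as $\kappa$, so these results ask for a sample size proportional to $1/\kappa^2$. Stopping early gives $1/\kappa$ times logarithmic factors. We show that the right dependence is $1/\kappa$, and more generally $1/C$, with no upper limit on the number of rounds.

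## 2. Weak Learners and Their Capacity

Let $(x_1,y_1),\dots,(x_m,y_m)$ be training examples with labels in a finite set $\mathcal Y$. A *call* consists of a dichotomy $u:\mathcal Y\to\{-1,+1\}$ and a distribution $D$ on the examples. The weak learner answers with a finite partition of the instance space. A binary or confidence-rated hypothesis with finitely many values supplies such a partition through its level sets.

Let $W_\pm^j$ be the weight of the examples in block $j$ with $u(y_i)=\pm1$. For $x$ in that block, put
$$g(x)=\frac{W_+^j-W_-^j}{W_+^j+W_-^j},$$
with $g(x)=0$ if the block has no weight. Thus $g=\tanh h$, where $h=\frac12\ln(W_+^j/W_-^j)$ is Schapire and Singer's confidence. We allow $h$ to be infinite.

A *booster* chooses its calls adaptively, with full knowledge of the training set. Its final hypothesis may be any function of the blocks that contain $x$ in the partitions it received.

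A *criterion* is a continuous, convex, nondecreasing function $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. The *score* of a partition is $\mathrm E_{i\sim D}[\varphi(|g(x_i)|)]$. For $0<s<1$, a learner is *$(\varphi,s)$-weak* if its score is at least $s$ on every call.

Let
$$I(r)=\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}.$$
The series shows that $r^2/2\le I(r)\le r^2$. The *gain* of a partition is
$$\mathrm E_{i\sim D}[I(g(x_i))]=\mathrm E_{i\sim D}[\ln(1+u(y_i)g(x_i))].$$
The *capacity* of the guarantee $(\varphi,s)$ is
$$C=\min\{\mathrm E_{r\sim\mu}[I(r)]\;:\;\mathrm E_{r\sim\mu}[\varphi(r)]\ge s\},\tag{1}$$
where $\mu$ ranges over distributions on $[0,1]$. By Carathéodory's theorem, some minimizer has at most three atoms. Clearly $C>0$, and every answer of a $(\varphi,s)$-weak learner has gain at least $C$.

**Example.** The familiar guarantees have the following capacities.

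| Guarantee | $\varphi(r)$ | $C$ |
|---|---|---|
| error at most $p$ | $r$ | $I(1-2p)$ |
| normalized Gini index at most $1-s$ | $r^2$ | $I(\sqrt s)$ |
| entropy at most $1-s$ bits | $I(r)/\ln2$ | $s\ln2$ |
| $Z=2\sum_j\sqrt{W_+^jW_-^j}\le z$ | $1-\sqrt{1-r^2}$ | $(1-z)\ln2$ |

The first two rows follow from Jensen's inequality. For the last, recall that a coin with probability $q$ of heads has at most $2\sqrt{q(1-q)}$ bits of entropy, with equality at $q=0,\frac12,1$. ■

We will use one estimate repeatedly.

LEMMA 1 *Let $u$ be a random sign with mean $g$, and let $X=\ln(1+ug)$. For $|\lambda|\le1/2$,*
$$\mathrm E[e^{\lambda X}]\le1+(\lambda+4\lambda^2)I(g).$$

**Proof:** Taylor's theorem gives $e^{\lambda X}\le1+\lambda X+\frac12\lambda^2X^2e^{|X|/2}$. Since $\mathrm E[X]=I(g)\ge g^2/2$, it suffices to show that $\mathrm E[X^2e^{|X|/2}]\le4g^2$.

Assume $g\ge0$ by symmetry. The outcome $u=+1$ contributes at most $\sqrt2\,g^2$. With $v=1-g$, the outcome $u=-1$ contributes $\frac12(v^{1/4}\ln v)^2$, or nothing if $v=0$. The inequality $\ln w\le\sqrt w-1/\sqrt w$ for $w\ge1$, applied at $w=v^{-1/2}$, gives $v^{1/4}\ln(1/v)\le2(1-\sqrt v)\le2g$. The second contribution is therefore at most $2g^2$. ■

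## 3. Boosting the Information Gain

The basic procedure is shown in Figure 1. Its score $F(x,\ell)$ is the log-wealth of a gambler who bets on the bits of $\ell$ as the weak hypotheses advise (Kelly, 1956). A correct prediction earns at most $\ln 2$, however confident it is. The exponent $\rho$ plays the role of Gallager's (1965) parameter.

> Given: $(x_1,y_1),\dots,(x_m,y_m)$; dichotomies $u_1,u_2,\dots$; $\rho\in(0,1/4]$
>
> Initialize $D_1(i)=1/m$. For $t=1,2,\dots$:
> - Call the weak learner on $(u_t,D_t)$. Obtain $g_t$, with gain $I_t$.
> - Update $D_{t+1}(i)=D_t(i)\,\bigl(1+u_t(y_i)g_t(x_i)\bigr)^{-\rho}/A_t$, where $A_t$ normalizes.
>
> Output $F(x,\ell)=\sum_t\ln\bigl(1+u_t(\ell)g_t(x)\bigr)$.

*Figure 1.* Boosting the information gain.

THEOREM 1 *After any number of rounds of Figure 1, and for every $b$,*
$$\frac1m\,|\{i:F(x_i,y_i)<b\}|\le\exp\Bigl(\rho b-\rho(1-4\rho)\sum_tI_t\Bigr).$$

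**Proof:** If $D_t(i)>0$ then $1+u_t(y_i)g_t(x_i)>0$, so all weights remain finite and positive. Within each block, $u_t(y_i)$ has mean $g_t$ under $D_t$. Lemma 1 with $\lambda=-\rho$ therefore gives $A_t\le1-\rho(1-4\rho)I_t$. Multiplying out the updates shows that $\frac1m\sum_ie^{-\rho F(x_i,y_i)}=\prod_tA_t$. Markov's inequality finishes the proof. ■

For small $\rho$, then, nearly every example receives nearly all of the information that the weak learner delivers on average.

## 4. Using Output Codes at Capacity

A high score for the correct label does not by itself exclude high scores for other labels. We show that a random code leaves only a short list of rivals, whatever the weak learner does. A few more calls then settle the list. Decoding in two such stages is a classical device for arbitrarily varying channels (Ahlswede, 1973).

For independent fair signs $\sigma_1,\dots,\sigma_n$, we have the standard bound
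$$\mathrm E\Bigl[\max_{g\in[-1,1]}\prod_{j=1}^n(1+\sigma_jg)\Bigr]\le n+1.\tag{2}$$
Indeed, the maximizing $g$ depends only on the number of positive signs. It thus takes at most $n+1$ values, and for each fixed value the product has mean one.

LEMMA 2 *Let $k=|\mathcal Y|\ge2$ and $n\ge\max\{T,32\ln k\}$. With probability at least $1/2$, independent uniformly random dichotomies $u_1,\dots,u_n$ have both of the following properties.*

1. *Every two labels are separated by at least $n/4$ of the dichotomies.*
2. *For every $(g_1,\dots,g_T)\in[-1,1]^T$, fewer than $T$ labels $\ell$ satisfy $\prod_{t\le T}(1+u_t(\ell)g_t)\ge ek(T+1)$.*

**Proof:** By Hoeffding's inequality, the first property fails with probability at most $\frac12k^2e^{-n/8}\le1/8$.

If distinct labels $\ell_1,\dots,\ell_T$ violate the second, then
$$\prod_{t\le T}\ \max_g\prod_{j\le T}(1+u_t(\ell_j)g)\ge\bigl(ek(T+1)\bigr)^T.$$
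By Eq. (2) and independence, the left side has mean at most $(T+1)^T$. So this event has probability at most $(ek)^{-T}$. A union bound over the labels gives $e^{-T}$, and $1/8+1/e<1/2$. ■

The complete algorithm is shown in Figure 2. Its second stage is essentially the algorithm of Guruswami and Sahai (1999), applied to the lists.

> Given: the training set; $T$; $\varepsilon\in(0,1/2]$; a code with the properties in Lemma 2
>
> Set $a=\ln(2/\varepsilon)$, $b=\ln(ek(T+1))$, $\Gamma=(\sqrt b+4\sqrt a)^2$ and $\rho=\sqrt{a/(4\Gamma)}$.
>
> *Stage 1.* Run Figure 1 on $u_1,u_2,\dots$ until the total gain reaches $\Gamma$ or $T$ calls have been made. Let $\Lambda(x)=\{\ell:F(x,\ell)\ge b\}$.
>
> *Stage 2.* Give weight $1/m$ to each pair $(i,\ell)$ such that $y_i$ and $\ell$ are distinct members of $\Lambda(x_i)$. Set $f\equiv0$. For each remaining call:
> - Choose the dichotomy $u$ of the code for which the pairs with $u(\ell)\ne u(y_i)$ have the most weight. Call these pairs *separated*.
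> - Let $D(i)$ be proportional to the weight of the separated pairs $(i,\ell)$. If there are no pairs, use any $D$.
> - Call the weak learner on $(u,D)$ and obtain $g$.
> - Multiply the weight of each separated pair by $\exp(-u(y_i)g(x_i))$, and add $u(\ell)g(x)$ to $f(x,\ell)$.
>
> Output the final hypothesis $H(x)=\arg\max_{\ell\in\Lambda(x)}f(x,\ell)$, or any label if $\Lambda(x)$ is empty.

*Figure 2.* A booster that attains capacity.

THEOREM 2 *Let $I_1,\dots,I_T$ be the gains of the calls made in Figure 2. The training error of $H$ is at most $\varepsilon$ whenever*
$$\sum_{t=1}^TI_t\ \ge\ \Gamma+1+8\ln\frac{2T}\varepsilon.\tag{3}$$
*The right side is $\ln k+O\bigl(\sqrt{\ln k\,\ln(1/\varepsilon)}+\ln(T/\varepsilon)\bigr)$.*

**Proof:** We have $\rho\le1/8$. Also $\Gamma-4\sqrt{a\Gamma}=\sqrt{b\Gamma}\ge b$, so
$$\rho b-\rho(1-4\rho)\Gamma=a-\rho(\Gamma-b)\le-a.$$
By Theorem 1, at most a fraction $\varepsilon/2$ of the examples have $y_i\notin\Lambda(x_i)$.

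By Lemma 2, with $g_t=0$ for the unused dichotomies, every list has fewer than $T$ members. So Stage 2 starts with total weight below $T$. No gain exceeds $\ln2$, so the gains in Stage 2 sum to at least $8\ln(2T/\varepsilon)$.

On each call of Stage 2, the first property in Lemma 2 ensures that the separated pairs carry at least a quarter of the weight. Their total weight is multiplied by
$$\mathrm E_D[e^{-ug}]=\mathrm E_D[\cosh g-g\sinh g]\le1-\tfrac12\mathrm E_D[g^2]\le1-I_t/2.$$
The weight of all pairs is therefore multiplied by at most $1-I_t/8$, and it ends at most $\varepsilon/2$.

The final weight of $(i,\ell)$ is $\frac1m\exp\bigl((f(x_i,\ell)-f(x_i,y_i))/2\bigr)$. Each misclassified example with $y_i\in\Lambda(x_i)$ thus contributes at least $1/m$. Adding the two kinds of mistake proves the bound. ■

Theorem 2 needs the weak learner to do well only on the dichotomies of one fixed code. It also identifies the quantity that the weak learner should maximize when there are many classes, namely the information gain.

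### 4.1. Exponentially many classes

Figure 2 takes time linear in $k$, which is too slow when the classes are sets of labels. Concatenation removes this cost. Fix $\eta$ and $\varepsilon$. There are binary codes of rate at least $1-\eta$ that can be encoded, and decoded from a fraction $\delta=\delta(\eta)>0$ of errors, in polynomial time (Sipser & Spielman, 1996).

Encode the label with such a code and cut the codeword into segments of $B$ bits. Treat each segment as a problem with $2^B$ classes. By Theorem 2, if the constant $B$ is large enough, then $(1+\eta)B\ln2/C$ calls give error $\varepsilon\delta$ on a segment. By Markov's inequality, at most a fraction $\varepsilon$ of the examples have more than a fraction $\delta$ of their bits wrong. For large $k$ this uses $(1+O(\eta))\ln k/C$ calls, and time polynomial in $m$ and $\ln k$.

## 5. The Optimal Number of Calls

We now show that capacity cannot be exceeded, and extend both bounds to arbitrary losses.

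### 5.1. A weak learner that behaves like a channel

A finitely supported distribution $\mu$ on $[0,1]$ defines a channel. The *noise* is a pair $(r,\sigma)$ with law $\nu(r,\sigma)=\mu(r)(1+\sigma r)/2$, where $\sigma=\pm1$. On input $u$, the channel outputs $(r,\sigma u)$. We also write $Q(r,\tau)=\mu(r)/2$ for $\tau=\pm1$.

Mixing a minimizer of Eq. (1) with a little mass at $r=1$ gives, for every $\eta>0$, a distribution $\mu$ with at most four atoms such that
$$\mathrm E_\mu[\varphi(r)]>s\qquad\text{and}\qquad\mathrm E_\mu[I(r)]\le C+\eta.\tag{4}$$

Let $\psi(v,w)=(v+w)\,\varphi(|v-w|/(v+w))$, with $\psi(0,0)=0$. The score of a partition is $\sum_j\psi(W_+^j,W_-^j)$. The function $\psi$ is continuous, symmetric, convex and positively homogeneous, and hence subadditive.

Suppose that the blocks of a partition are named by pairs $(r,\tau)$. Say that an example $i$ in block $(r,\tau)$ has noise $(r,\tau u(y_i))$, and let $\omega$ be the distribution of the noise under $D$. Symmetry and subadditivity give
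$$\text{score}\ \ge\ \Psi(\omega):=\sum_r\psi\bigl(\omega(r,+1),\omega(r,-1)\bigr).\tag{5}$$
The function $\Psi$ is convex and continuous, and $\Psi(\nu)=\mathrm E_\mu[\varphi(r)]$.

From now on, $\pi$ is a distribution on $\mathcal Y$ with rational probabilities. Predictions $\hat y$ come from a finite set, and $\mathrm{loss}(y,\hat y)\in[0,1]$. A booster's dichotomies form a code, and its final hypothesis is a decoder. Their *channel loss* is the expected loss when $y\sim\pi$ and the bits $u_1(y),\dots,u_T(y)$ pass through the channel with independent noise.

LEMMA 3 *Suppose $\mathrm E_\mu[\varphi(r)]>s$, and fix $T$ and $\eta>0$. There are a training set with label frequencies $\pi$ and a randomized $(\varphi,s)$-weak learner with the following property. For every booster making $T$ calls, with probability at least $1-\eta$, the training loss is at least the channel loss minus $\eta$.*

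**Proof:** Use $m$ distinct instances and a small constant $\beta>0$. On each call the learner draws fresh noise from $\nu$ for every example. It replaces the noise by $(1,+1)$ on the *heavy* examples, those with $D(i)>\beta$. It then places example $i$ in the block named by the channel's output on $u(y_i)$. If the resulting score is below $s$, the learner *concedes* and returns the partition by $u(y_i)$, which has score one. So the guarantee always holds.

Given the call, the mean of $\omega$ is a mixture of $\nu$ and the point mass at $(1,+1)$. Since $\nu(1,-1)=0$, the value of $\Psi$ at this mixture is the corresponding mixture of $\Psi(\nu)$ and $1$. It is therefore at least $\Psi(\nu)>s$. Each coordinate of $\omega$ has variance at most $\beta$. By Chebyshev's inequality, uniform continuity of $\Psi$ and Eq. (5), we can choose $\beta$, independently of $m$, so that each call is conceded with probability at most $\eta/(2T)$.

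Now take $m$ large. At most $T/\beta\le\eta m/2$ examples are ever heavy. With probability at least $1-\eta/2$, the empirical distribution of the label and the $T$ originally drawn noise values is within $\eta/2$ of $\pi\times\nu^T$ in total variation. This last event does not depend on the booster's choices. If it occurs and no call is conceded, the claimed inequality holds. ■

### 5.2. The coding theorem

Define
$$L(K)=\min_{1\le|M|\le\max\{1,K\}}\ \mathrm E_{y\sim\pi}\Bigl[\min_{\hat y\in M}\mathrm{loss}(y,\hat y)\Bigr],$$
where $M$ ranges over sets of predictions. This is the least loss attainable when an adviser who knows the label may send one of $K$ messages.

THEOREM 3 *There is a universal constant $c$ for which the following holds. Let $(\varphi,s)$ have capacity $C$, let $T\ge1$ and $0<\varepsilon\le1/2$, and put*
$$\Delta=c\bigl(\sqrt{CT\ln(1/\varepsilon)}+\ln(T/\varepsilon)\bigr).$$

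1. *Some booster making at most $T$ calls has training loss at most $L(e^{CT-\Delta})+\varepsilon$, for every training set with label frequencies $\pi$ and every $(\varphi,s)$-weak learner.*
2. *For some such training set and weak learner, every booster making at most $T$ calls has expected training loss at least $L(e^{CT+\Delta})-\varepsilon$.*

**Proof:** For the first part, take an optimal set $M$ for $K=e^{CT-\Delta}$. If $|M|=1$, no calls are needed. Otherwise, replace each label by its best prediction in $M$ and run Figure 2 with $k=|M|$. The gains sum to at least $CT$, and $\ln k\le CT-\Delta$. So Eq. (3) holds when $c$ is large enough.

For the second part, choose $\mu$ as in Eq. (4) with $G:=T\,\mathrm E_\mu[I(r)]\le CT+1$. Fix any code and decoder. Let $P_y$ be the law of the channel's output sequence when the label is $y$. Its density with respect to $Q^T$ is $\prod_t(1+\sigma_tr_t)$.

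Let $a=\ln(4/\varepsilon)$ and $B=G+4\sqrt{Ga}+4a$. For $0\le\lambda\le1/2$, Lemma 1 gives
$$P_y\bigl[\text{density}>e^B\bigr]\le\exp\bigl(4\lambda^2G-\lambda(B-G)\bigr).$$
At $\lambda=\min\{1/2,\sqrt{a/(4G)}\}$ this is at most $e^{-a}$.

We now simulate the channel by rejection sampling, as is done in communication complexity (Harsha, Jain, McAllester, & Radhakrishnan, 2010). Draw $K=\lceil2ae^B\rceil$ independent sequences from $Q^T$, and let $M$ consist of the decoder's predictions on them. Given $y$, accept each sequence with probability $e^{-B}$ times its density if that density is at most $e^B$, and reject it otherwise.

Each sequence is accepted with probability at least $e^{-B}/2$. So all are rejected with probability at most $e^{-a}$. Otherwise, the first accepted sequence has law $P_y$ conditioned on an event of probability at least $1-e^{-a}$. Averaging over $y$ and $M$, we obtain
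$$L(K)\le\text{channel loss}+2e^{-a}=\text{channel loss}+\varepsilon/2.$$
Finally, $\ln K\le CT+\Delta$ when $c$ is large enough. Lemma 3 with $\eta=\varepsilon/4$ completes the proof. ■

The second part also holds if the dichotomy applied to an example may depend on the blocks that contained it in earlier rounds. Neither the noise nor the formula for the density changes.

**Example.** For $k$ equally frequent classes, $L(K)=1-K/k$ for integers $1\le K\le k$. So there is a sharp threshold as $k\to\infty$. With $(1+\eta)\ln k/C$ calls the error can be driven to zero. With $(1-\eta)\ln k/C$ calls, the worst-case error of every booster tends to one. ■

**Example.** Consider a multi-label problem with $n$ independent, equiprobable binary labels. By Shannon's rate-distortion theorem (Cover & Thomas, 2006), Hamming loss $q\in(0,1/2)$ corresponds to $\ln K=(1+o(1))\,nI(1-2q)$. The optimal number of calls is therefore $(1+o(1))\,nI(1-2q)/C$. ■

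## 6. An Exact Result for Binary Predictions

Suppose now that each weak hypothesis is $\{-1,+1\}$-valued and has weighted error at most $p$, where $0<p<1/2$. For a code $U=(u_1,\dots,u_T)$, let $\mathrm{err}_p(U)$ be the least probability of decoding error when $y\sim\pi$ and each bit $u_t(y)$ is flipped independently with probability $p$.

THEOREM 4 *For every code $U$, there is a booster that makes one call on each dichotomy of $U$ and has training error at most $\mathrm{err}_p(U)$ on every training set with label frequencies $\pi$. No booster making these calls can guarantee less. No booster making $T$ calls on adaptively chosen dichotomies can guarantee less than $\min_U\mathrm{err}_p(U)$.*

**Proof:** The weights are chosen by backward induction, following Freund (1995). On receiving $(w_1,\dots,w_T)$, the optimal decoder maximizes $\ln\pi(\ell)+\alpha\sum_tu_t(\ell)w_t$, where $\alpha=\frac12\ln((1-p)/p)$. Break ties in a fixed order. Correcting one flipped bit raises the score of the true label by $2\alpha$ and raises no other score by more. So the event of a decoding error is increasing in the set of flipped bits.

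Let $V_t(y;e_1,\dots,e_t)$ be the probability of a decoding error for label $y$, given the first $t$ flip indicators, when the remaining flips are independent with probability $p$. Let $e^i_t$ indicate that the $t$th weak hypothesis errs on example $i$. On round $t$, weight example $i$ in proportion to
$$d_t(i)=V_t(y_i;e^i_1,\dots,e^i_{t-1},1)-V_t(y_i;e^i_1,\dots,e^i_{t-1},0).$$
These weights are nonnegative by monotonicity. If they all vanish, use any distribution.

On this round, the value of $V$ for example $i$ changes by exactly $d_t(i)(e_t^i-p)$. By the weak learner's guarantee, these changes have nonpositive sum. The average value of $V$ starts at $\mathrm{err}_p(U)$ and ends at the training error. This proves the upper bound.

For the lower bounds, apply Lemma 3 with $\varphi(r)=r$ and with $\mu$ concentrated at $1-2p'$, where $p'<p$. The binary hypothesis is the weighted majority sign in each block. Then let $\eta\to0$ and $p'\to p$. ■

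Results about codes for the binary symmetric channel are thus results about boosting. For instance, the Hamming code gives an optimal booster for sixteen equally frequent classes and seven calls. For fixed $\varepsilon\in(0,1)$, the expansion of Polyanskiy, Poor and Verdú (2010) shows that the largest number $k$ of equally frequent classes that can be learned to error $\varepsilon$ satisfies
$$\ln k=CT-\sqrt{Tp(1-p)}\,\ln\frac{1-p}p\;\Phi^{-1}(1-\varepsilon)+\tfrac12\ln T+O(1),$$
where $\Phi$ is the normal distribution function. Theorem 4 also shows that choosing the dichotomies adaptively gains nothing in the worst case.

## 7. Generalization Error

We now return to two classes, so that $\mathcal Y=\{-1,+1\}$ and $u_t(y)=y$. Suppose that the partitions come from a finite family $\mathcal P$ and have at most $N$ blocks. Put $d=N+\ln|\mathcal P|$.

An *ensemble* is a finite sequence of $[-1,1]$-valued functions $g_1,\dots,g_T$, each constant on the blocks of some partition in $\mathcal P$. It predicts with the sign of $f=\frac1T\sum_tg_t$. We define its *information margin* to be
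$$\mathrm{im}(x,y)=\frac1T\sum_t\ln(1+yg_t(x)).$$
Theorem 1, with $\rho=1/8$ and $b=CT/4$, shows that Figure 1 gives every training example information margin at least $C/4$ for all $T>32\ln m/C$.

THEOREM 5 *There is a universal constant $c$ such that the following holds for $0<\theta\le1$ and $0<\beta,\delta\le1/2$. Let $S$ consist of*
$$m\ge\frac c\beta\Bigl(\frac d\theta\ln^2\frac1\beta+\ln\frac1\delta\Bigr)$$
*independent examples from any distribution. With probability at least $1-\delta$, every ensemble satisfies*
$$\Pr[yf(x)\le0]\le4\,{\Pr}_S[\mathrm{im}(x,y)<\theta]+6\beta.$$

The proof is in Appendix A. The margin enters as $1/\theta$, where Schapire and Singer's Theorem 8 has $1/\theta^2$, and the confidences need no bound or rescaling.

The closest earlier bounds are those of Koltchinskii and Panchenko (2005) and Grønlund, Kamma and Larsen (2020). They improve on ordinary margins in a similar way when the votes happen to have small variance. A linear rate is also familiar from Winnow on disjunctions (Littlestone, 1988). Here the booster itself enforces the required condition under any weak-learning guarantee, which leads to the optimal rate.

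THEOREM 6 *Suppose that a weak learner returns partitions from $\mathcal P$, keeps no state between calls, and is $(\varphi,s)$-weak on all samples labeled by the target. Then generalization error $\varepsilon$ can be attained with probability $1-\delta$ from*
$$m=O\Bigl(\frac{d}{C\varepsilon}+\frac{\ln(1/\delta)}\varepsilon\Bigr)$$
*examples, using a number of calls polynomial in $m$ and $1/C$.*

For the converse, say that $\mathcal P$ *weakly shatters* a set of points if, for every labeling and every distribution on the points, some member of $\mathcal P$ has score at least $s$.

THEOREM 7 *Fix $(\varphi,s)$. As $d\to\infty$, the largest set weakly shattered by a family of at most $e^d$ partitions, each with at most eight blocks, has $(1+o(1))\,d/C$ points.*

Both theorems are proved in Appendix B. On a weakly shattered set of $n$ points, exhaustive search over $\mathcal P$ is a weak learner for every target, and it reveals nothing beyond the sample. Learning an arbitrary labeling of $n\ge2$ points takes $\Omega((n+\ln(1/\delta))/\varepsilon)$ examples when $\varepsilon\le1/8$ and $\delta\le1/100$ (Ehrenfeucht, Haussler, Kearns, & Valiant, 1989). So for every guarantee and all sufficiently large $d$, Theorem 6 is optimal up to a universal constant.

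## 8. Concluding Remarks

A weak hypothesis carries $C$ nats about each example. Identifying one of $k$ labels therefore takes $\ln k/C$ hypotheses, and a family $\mathcal P$ can fit arbitrary labels on at most about $\ln|\mathcal P|/C$ examples. Both statements hold with leading constant one.

Our results have limits. The multiclass theorems concern training loss, and their upper bounds assume that the dichotomies of the code are weakly learnable. For confidence-rated predictions we have found the optimal rate, but not the exact finite-length value that Theorem 4 gives for binary predictions. The optimal sample complexity is proved for two classes and finite families of partitions, by an algorithm that makes more calls than Figure 1. It remains open whether one booster can be optimal in calls and in examples at the same time.

## Appendix A. Bounding the Generalization Error

**Proof of Theorem 5:** As in Schapire, Freund, Bartlett and Lee (1998), we sample from the ensemble. We need the inequality
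$$(1+v/2)^{-1/2}\le1-\tfrac14\ln(1+v)\qquad(-1<v\le1).\tag{A.1}$$
Equality holds at $v=0$. The derivative of the right side minus the left has the sign of $(1+v)^2-(1+v/2)^3=\frac v8(4+2v-v^2)$, which is the sign of $v$. This proves Eq. (A.1).

Let $J=\lceil(8/\theta)\ln(1/\beta)\rceil$. Draw $\tilde g_1,\dots,\tilde g_J$ independently and uniformly from the ensemble, and let
$$E=\Bigl\{(x,y):\sum_j\ln\bigl(1+y\tilde g_j(x)/2\bigr)<J\theta/4\Bigr\}.$$
If $yf(x)\le0$, then $\prod_j(1+y\tilde g_j(x)/2)$ has mean at most one. By Markov's inequality, $(x,y)\in E$ with probability at least $1-\beta$. If instead $\mathrm{im}(x,y)\ge\theta$, then Eq. (A.1) and Markov's inequality show that $(x,y)\in E$ with probability at most
$$e^{J\theta/8}(1-\theta/4)^J\le e^{-J\theta/8}\le\beta.$$

Once the $J$ partitions are fixed, $E$ is a halfspace in at most $2JN$ indicator features, one for each choice of $j$, block and label. Such halfspaces have VC-dimension at most $V=2JN+1$. The class of all possible sets $E$ therefore has growth function $\Pi(2m)\le|\mathcal P|^J(2em/V)^V$.

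The relative deviation inequality (Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1) implies that, with probability at least $1-\delta$, all these sets satisfy
$$\Pr[E]\le2\,{\Pr}_S[E]+\frac4m\ln\frac{4\Pi(2m)}\delta.$$
By the assumption on $m$, the last term is at most $\beta$. Averaging over the sampled functions gives
$$(1-\beta)\Pr[yf(x)\le0]\le2\bigl({\Pr}_S[\mathrm{im}(x,y)<\theta]+\beta\bigr)+\beta.$$
The theorem follows since $\beta\le1/2$. ■

## Appendix B. The Optimal Number of Examples

**Proof of Theorem 6:** We use Hanneke's (2016) subsampling scheme, as adapted to margins by Larsen and Ritzert (2022). Theorem 5 with $\theta=C/4$ and $\beta=1/1200$ gives a constant $c_0$ with the following property.

(∗) For any distribution, with probability at least $1-\delta$ over a sample of at least $c_0(d/C+\ln(1/\delta))$ examples, every ensemble with information margin at least $C/4$ on the whole sample has error at most $1/200$.

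For samples $S$ and $R$, with $|S|$ a power of four, define a collection $\mathcal S(S,R)$ of training sets. If $|S|=1$, it consists of $S\cup R$. Otherwise, split $S$ into equal parts $S_0,\dots,S_3$. The collection then consists of three *groups* $\mathcal S(S_0,R_i)$, $i=1,2,3$, where $R_i$ is $R$ together with the two parts other than $S_0$ and $S_i$.

On each training set, run Figure 1 until all information margins are at least $C/4$. Take the majority vote of the resulting classifiers. We claim that for every correctly labeled $R$, with probability at least $1-\delta$, this vote has error at most $c(d/C+\ln(1/\delta))/|S|$. The theorem is the case $R=\emptyset$.

The claim is trivial for $|S|=1$, since $d/C\ge1$. For the inductive step, let $m=|S|$ and $\xi=d/C+\ln(9/\delta)$. Let $E_i$ be the set on which the majority of group $i$ errs. This set is independent of $S_i$. By induction, $\Pr[E_i]\le4c\xi/m$ except with probability $\delta/9$.

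Suppose that $\Pr[E_i]\ge c_1\xi/m$, where $c_1=\max\{32,8c_0\}$. By a Chernoff bound, $S_i$ has at least $c_0\xi$ points in $E_i$, except with probability $\delta/9$. Every classifier in the other two groups was trained on all of $S_i$. Apply (∗) to the distribution conditioned on $E_i$. Except with probability $\delta/9$, each of these classifiers has conditional error at most $1/200$.

So with probability at least $1-\delta$, for every $i$, each classifier outside group $i$ errs on a part of $E_i$ of probability at most $\max\{c_1,c/50\}\,\xi/m$.

If the overall majority errs at a point, that point lies in some $E_i$, and at least a quarter of the classifiers outside group $i$ err there. The overall error is therefore at most $12\max\{c_1,c/50\}\,\xi/m$. Since $\xi\le4(d/C+\ln(1/\delta))$, the choice $c=50c_1$ closes the induction. ■

**Proof of Theorem 7:** Suppose that $\mathcal P$ weakly shatters $n$ points. For each labeling, some partition has gain at least $C$ under the uniform distribution, so that $\prod_i(1+y_ig(x_i))\ge e^{nC}$. Average over the labelings, sum over $\mathcal P$, and apply Eq. (2) in each block. This gives $e^{nC}\le|\mathcal P|(n+1)^8$, which is the upper bound.

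For the lower bound we use a random covering. Take $\mu$ as in Eq. (4), and note that $\mathrm{KL}(\nu\|Q)=\mathrm E_\mu[I(r)]\le C+\eta$. Choose distributions $\nu_n\to\nu$, supported within the support of $\nu$, whose probabilities are multiples of $1/n$.

Form a random partition of $n$ points by giving each point $i$ an independent block $(r_i,\tau_i)$ from $Q$. Say that it *matches* a labeling $y$ if the pairs $(r_i,\tau_iy_i)$ have empirical distribution $\nu_n$. By the method of types (Cover & Thomas, 2006, Theorem 11.1.4), this has probability
$$q\ge(n+1)^{-8}e^{-n\,\mathrm{KL}(\nu_n\|Q)}.$$
Let $\mathcal P$ consist of $\lceil2n^2/q\rceil$ independent partitions of this kind. Then $\ln|\mathcal P|\le n(C+\eta+o(1))$.

Fix $y$. Except with probability $e^{-n^2/4}$, at least $n^2$ partitions match it. Given which ones match, they are independent, and in each of them the noise at every point has law $\nu_n$. By Hoeffding's inequality, except with probability $16n\,e^{-2n^{3/2}}$, the frequencies of the noise values among the matching partitions are within $n^{-1/4}$ of $\nu_n$ at every point. For large $n$, a union bound gives one family $\mathcal P$ for which this holds for all $2^n$ labelings.

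Now take any labeling and any distribution $D$. The average of $\omega$ over the matching partitions is within $o(1)$ of $\nu$, uniformly in the labeling and in $D$. By Eq. (5) and the convexity and continuity of $\Psi$, their average score is at least $\Psi(\nu)-o(1)$, which exceeds $s$ for large $n$. So $\mathcal P$ weakly shatters the $n$ points. Since $\eta$ was arbitrary, the proof is complete. ■
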